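# Stream Reasoning in Temporal Datalog via Small Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that evaluates temporal rules over a stream must know when its answers are final and when an input fact can be discarded. Ronca, Kaminski, Cuenca Grau, Motik and Horrocks (2018) expressed these questions as four decision problems and classified their complexity for temporal Datalog, with numbers coded in unary. We give a shorter proof of their entire classification. Its main step is that, for a nonrecursive query, a counterexample to any of the four problems can be cut down to the leaves of one derivation. One brute-force algorithm then yields all four nonrecursive upper bounds, without using query containment. A further argument, still under unary coding, extends these bounds to all nonrecursive queries.

## 1 Introduction

Monitoring applications evaluate a fixed query over an unending sequence of timestamped facts. When the query is given by rules, an answer at one time point can depend on both earlier and later input.

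**Example 1.** A warehouse reports a fault in freezer $x$ if its door was closed just before and it is warm just afterwards:

$$\mathit{Closed}(x,t-1)\wedge \mathit{Warm}(x,t+1)\to \mathit{Fault}(x,t).$$

It is unsafe to finalise the answers at time 5 as soon as the input at time 5 arrives. The two facts $\mathit{Closed}(a,4)$ and $\mathit{Warm}(a,6)$ show this, and no longer stream is needed.

Ronca et al. (2018) introduced four problems about such dependencies.

- *Definitive time point* (DTP): given the input so far, are the answers at a given time final?
- *Forgetting*: given the input so far, can its older part be deleted?
- *Delay*: are answers always final after $d$ steps?
- *Window size*: is it always enough to store the last $s$ steps?

Their main result is a classification of these problems in eight theorems, which we collect as Theorem 1 in Section 3. With numbers in unary, DTP is PSpace-complete in data complexity and the other three problems are undecidable. For nonrecursive queries, under further restrictions on time variables and constants, the first two are in P in data complexity and the last two are co-NExp-complete.

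Most of the original proof concerns the four nonrecursive upper bounds. It uses three inductions on predicate rank, a bounded critical update, and three different translations into query containment. It then needs two containment procedures, one for data complexity and one for combined complexity.

We replace all of this with the observation behind Example 1. If an answer is lost when some facts are hidden, keep only the new facts used in one derivation of that answer. The answer is still derived, and by monotonicity it is still lost. The number of facts kept is constant for a fixed nonrecursive query and exponential in general, so exhaustive search gives both the P and the co-NExp bounds.

Section 3 puts the four problems into a common form. Section 4.1 treats DTP for arbitrary queries, keeping the original idea but implementing it more directly. Section 4.2 merges the three original reductions from containment into one. Section 4.3 gives the search algorithm and completes the proof of Theorem 1. Section 4.4, which is not needed for Theorem 1, removes the restrictions on time variables and constants. This answers a question on forgetting that Ronca et al. left open.

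The appendix contains complete proofs. They use none of the original paper's lemmas.

## 2 Preliminaries

**Syntax.** We use the language of Ronca et al. (2018). Constants are *objects* or integer *time points*, and variables have the same two sorts. A time term is a time point, a time variable $t$, or $t+k$ for an integer *offset* $k$. A *rigid* predicate has only object positions, and a *temporal* predicate has one additional, final, time position. Each predicate is extensional (EDB) or intensional (IDB).

A *rule* $\alpha_1\wedge\dots\wedge\alpha_m\to\alpha$ has an IDB head if $m>0$, and is *safe*: its head variables occur in its body. A *program* is a finite set of rules. A *fact* is an atom whose arguments are constants, and a *dataset* is a finite set of EDB facts. For a set $J$ of time points, $E|_J$ consists of the rigid facts of $E$ and the temporal facts of $E$ with time in $J$.

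A *query* $Q$ consists of a program $\Pi_Q$ and an IDB output predicate $P_Q$. It is

- *temporal* if $P_Q$ is temporal, and *Datalog* if all its predicates are rigid;
- *nonrecursive* if the graph linking head predicates to body predicates is acyclic;
- *connected* if each rule has at most one time variable, and that variable occurs in the head;
- *constant-free* if it contains no objects and no time points (offsets are allowed).

**Semantics and standard reasoning.** A *derivation* from $\Pi\cup E$ is a finite tree labelled by facts. Each leaf belongs to $\Pi\cup E$. Each inner node is the head of a ground instance of a rule of $\Pi$, with additions evaluated, whose body atoms label its children. A fact is *entailed* if it is the root of a derivation. This agrees with the Herbrand semantics, also for infinite $E$. Entailment is monotone in $E$, and by safety an entailed fact mentions only objects of $\Pi\cup E$.

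The set $Q(E)$ of *answers* consists of the tuples $\mathbf a$ such that $\Pi_Q\cup E$ entails $P_Q(\mathbf a)$. For temporal $Q$, we put $Q(E,\tau)=\{\mathbf o : (\mathbf o,\tau)\in Q(E)\}$. Facts whose predicates do not occur in $Q$ are irrelevant, and we discard them from inputs. *Containment* $Q_1\sqsubseteq Q_2$ means that $Q_1(E)\subseteq Q_2(E)$ for all datasets $E$.

**Complexity.** As in the original paper, all numbers are coded in unary, and *data complexity* means that the query is fixed. We use three published results, all of which the original proof also uses.

- **(F1)** Deciding whether $\mathbf a\in Q(E)$ is in PSpace for every fixed query $Q$, and is PSpace-hard for some fixed query (Chomicki and Imieliński 1988).
- **(F2)** Containment of Datalog queries is undecidable (Shmueli 1993).
- **(F3)** Containment of nonrecursive constant-free Datalog queries is co-NExp-hard (Benedikt and Gottlob 2010).

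In (F2) and (F3), as usual for Datalog, all heads are IDB. The nonrecursive upper bounds use none of these results.

## 3 Stream Reasoning Problems

A *$\tau$-history* is a dataset with no time point greater than $\tau$. A *$\tau$-update* is a dataset of temporal facts with time points greater than $\tau$.

**Definition 1** (Ronca et al. 2018). Let $Q$ be a temporal query, let $d,s\ge 0$, and let $D$ denote a $\tau_{in}$-history.

- DTP holds for $\langle Q,D,\tau_{in},\tau_{out}\rangle$, where $\tau_{out}\le\tau_{in}$, if $Q(D\cup U,\tau_{out})=Q(D,\tau_{out})$ for all $\tau_{in}$-updates $U$.
- FORGET holds for $\langle Q,D,\tau_{in},\tau_{out},\tau_{mem}\rangle$, where $\tau_{mem}\le\tau_{out}\le\tau_{in}$, if $Q(D\cup U,\tau)=Q(D|_{(\tau_{mem},\infty)}\cup U,\tau)$ for all $\tau_{in}$-updates $U$ and all $\tau\ge\tau_{out}$.
- DELAY holds for $\langle Q,d\rangle$ if $Q(D\cup U,\tau_{in}-d)=Q(D,\tau_{in}-d)$ for all $\tau_{in}$, all $D$, and all $\tau_{in}$-updates $U$.
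- WINDOW holds for $\langle Q,d,s\rangle$ if $Q(D\cup U,\tau)=Q(D|_{(\tau_{in}-s,\infty)}\cup U,\tau)$ for all $\tau_{in}$, all $D$, all $\tau_{in}$-updates $U$, and all $\tau>\tau_{in}-d$.

**Theorem 1** (Ronca et al. 2018, Theorems 1–8). *With numbers coded in unary, the following hold.*

*(a) DTP is PSpace-complete in data complexity.*

*(b) FORGET, DELAY and WINDOW are undecidable.*

*(c) In data complexity, DTP is in P for nonrecursive connected queries, and FORGET is in P for nonrecursive connected queries without time points.*

*(d) DELAY and WINDOW are co-NExp-complete for nonrecursive connected constant-free queries.*

Each problem asks whether the answers at a time $\tau$ survive when the data is restricted to a half-line $J(\tau)$. The following table makes this precise.

| Problem | $D$ | admissible $U$ | admissible $\tau$ | $J(\tau)$ |
|---|---|---|---|---|
| DTP | given | $\tau_{in}$-update | $\tau=\tau_{out}$ | $(-\infty,\tau_{in}]$ |
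| FORGET | given | $\tau_{in}$-update | $\tau\ge\tau_{out}$ | $(\tau_{mem},\infty)$ |
| DELAY | $\emptyset$ | any dataset | any | $(-\infty,\tau+d]$ |
| WINDOW | $\emptyset$ | any dataset | any | $[\tau+d-s,\infty)$ |

**Definition 2.** A *counterexample* to an instance is an admissible pair $(U,\tau)$ such that, for some tuple $\mathbf o$,

$$\mathbf o\in Q(D\cup U,\tau)\quad\text{and}\quad \mathbf o\notin Q\big((D\cup U)|_{J(\tau)},\tau\big).\tag{1}$$

**Proposition 1.** *Each of the four problems holds for an instance iff the instance has no counterexample.*

## 4 Complexity of Stream Reasoning

We write $n$ for the size of an instance and $q\le n$ for the size of its query. By unary coding, every number in the instance lies in $[-n,n]$, and the offsets of two atoms in a rule differ by at most $q$.

### 4.1 Definitive Time Point

Following Ronca et al., we test a single, largest future. Let $\Omega$ consist of the objects of $\Pi_Q\cup D$ and one fresh object $*$. Let $U_\infty$ be the infinite set of all facts $R(\mathbf c,\tau)$ with $R$ a temporal EDB predicate of $Q$, $\mathbf c$ a tuple over $\Omega$, and $\tau>\tau_{in}$.

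**Lemma 1.** *DTP holds iff $Q(D\cup U_\infty,\tau_{out})=Q(D,\tau_{out})$.*

For each such $R$, take a fresh predicate $R^+$. The facts $R^+(\mathbf c,\tau_{in}+1)$, for $\mathbf c$ over $\Omega$, generate $U_\infty$ through the rules

$$R^+(\mathbf x,t)\to R^+(\mathbf x,t+1),\qquad R^+(\mathbf x,t)\to R(\mathbf x,t).\tag{2}$$

Thus DTP reduces to query evaluation. For the converse reduction, we use a query with just one possible answer, which an update can always force. The answers are then final exactly when that answer has already been derived. Together with (F1), this gives Theorem 1(a).

### 4.2 Forgetting and Data-Independent Problems

Let $Q_1,Q_2$ be Datalog queries with disjoint IDB predicates and with outputs $G_1,G_2$ of equal arity. Let $A$ be a fresh unary temporal EDB predicate. In each rule of $Q_1$ and $Q_2$, replace every atom $R(\mathbf u)$ by a temporal copy $\hat R(\mathbf u,t)$, and add $A(t)$ to the body. Let $Q$ consist of the resulting rules and the following two, where $P_Q$ is fresh:

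$$A(t-2)\wedge A(t+1)\wedge \hat G_1(\mathbf x,t)\to P_Q(\mathbf x,t),\tag{3}$$

$$\hat G_2(\mathbf x,t)\to P_Q(\mathbf x,t).\tag{4}$$

Only rule (3) looks at other time points. It looks in both directions, and it is redundant exactly when $Q_1\sqsubseteq Q_2$.

**Lemma 2.** *Each of the following is equivalent to $Q_1\sqsubseteq Q_2$: FORGET holds for $\langle Q,\{A(0)\},1,1,0\rangle$; DELAY holds for $\langle Q,0\rangle$; WINDOW holds for $\langle Q,0,0\rangle$.*

The query $Q$ is connected and computable in polynomial time. It is nonrecursive and constant-free whenever $Q_1$ and $Q_2$ are. Hence (F2) gives Theorem 1(b), and (F3) gives the hardness in Theorem 1(d).

### 4.3 Nonrecursive Queries

Let $Q$ be nonrecursive and put $N=q^q$. Its derivations are shallow, which has the following consequences.

**Lemma 3.** *In a derivation of $P_Q(\mathbf o,\tau)$ from $\Pi_Q\cup E$:*

*(i) there are at most $N$ leaves;*

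*(ii) every time point is within $q^2$ of a time point of $\Pi_Q\cup E$;*

*(iii) if $Q$ is connected, every time point is within $q^2$ of $\tau$ or of a time point of $\Pi_Q$.*

*Moreover, $Q(E)$ is computable in time $(m+q)^{O(q)}$ for a dataset $E$ of size $m$.*

**Definition 3.** Fix a list of $qN$ objects not in $\Pi_Q\cup D$. A pair $(U,\tau)$ is *$T$-small* if

- $U$ has at most $N$ facts, all over predicates of $Q$;
- every object of $U$ occurs in $\Pi_Q\cup D$ or in the list; and
- $\tau$ and all time points of $U$ lie in $[-T,T]$.

**Lemma 4.** *If an instance with a nonrecursive query has a counterexample, then it has a $T$-small one for some $T$. Under the restrictions of Theorem 1(c) and (d), one can take $T=n+2q^2$.*

All four problems are therefore decided by one algorithm: *search the $T$-small pairs for a counterexample.* For fixed $Q$ there are polynomially many pairs to try. In general, a pair can be guessed and tested in exponential time. This gives Theorem 1(c) and the upper bounds in Theorem 1(d).

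### 4.4 Lifting the Restrictions

The restrictions in Theorem 1(c) and (d) served only to bound $T$. Without them, the few time points of a counterexample may lie far apart. No rule can measure a long empty gap between them, however, so such gaps can be shortened.

**Lemma 5.** *If an instance with a nonrecursive query has a counterexample, then it has a $T$-small one for $T=n+8n^2(N+1)$.*

The same algorithm now gives a stronger result.

**Theorem 2.** *For arbitrary nonrecursive queries, with numbers coded in unary, DTP and FORGET are in P in data complexity, and DELAY and WINDOW are co-NExp-complete.*

## 5 Related Work

The problems and Theorem 1 are due to Ronca et al. (2018), and so are several ideas used above. These are collapsing new objects to one and saturating the future (Section 4.1), encoding containment by a guarded and an unguarded rule (Section 4.2), and bounding how far a nonrecursive query reaches in time (Lemma 3). Sections 4.1 and 4.2 streamline their arguments, whereas Section 4.3 takes a different route. Saturated instances are also familiar from the study of chase termination (Marnette 2009).

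Keeping only the leaves of one derivation is a form of the canonical database argument of Chandra and Merlin (1977) and Sagiv and Yannakakis (1980). That argument also underlies the co-NExp upper bound for nonrecursive containment (Benedikt and Gottlob 2010). Our contribution is to apply it directly to the stream problems, so that they need not be encoded as containment first. Shortening gaps is a standard device for integer difference constraints.

Ronca, Kaminski, Cuenca Grau and Horrocks (2018) study a variant of WINDOW for forward-propagating queries. Their co-NExp bound for nonrecursive queries again passes through temporal containment. Delay and window size are developed further by Ronca (2019) and Ronca et al. (2022). We know of no proof along the present lines in those two works, but have not checked their full texts. Cruz-Filipe, Gaspar and Nunes (2019) use minimal sets of future facts that would produce an answer, for the different purpose of reporting hypothetical answers.

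## 6 Conclusion and Future Work

The four nonrecursive upper bounds follow from one small-counterexample property, and the lower bounds for forgetting, delay and window size follow from one query. Neither connectedness nor the absence of constants is needed. The exponent of our polynomial bound depends exponentially on the query, so the search is not meant as a practical algorithm. We have not treated binary coding of numbers.

## References

Benedikt, M., and Gottlob, G. 2010. The impact of virtual views on containment. *PVLDB* 3(1):297–308.

Chandra, A. K., and Merlin, P. M. 1977. Optimal implementation of conjunctive queries in relational data bases. In *STOC*.

Chomicki, J., and Imieliński, T. 1988. Temporal deductive databases and infinite objects. In *PODS*.

Cruz-Filipe, L.; Gaspar, G.; and Nunes, I. 2019. Hypothetical answers to continuous queries over data streams. arXiv:1905.09610.

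Levels of detail on delay and window size appear in the following four works.

- Ronca, A. 2019. *Rule-Based Stream Reasoning*. DPhil thesis, University of Oxford.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; Motik, B.; and Horrocks, I. 2018. Stream reasoning in temporal Datalog. In *AAAI*. arXiv:1711.04013. Cited as Ronca et al. (2018).
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2018. The window validity problem in rule-based stream reasoning. In *KR*. arXiv:1808.02291.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2022. The delay and window size problems in rule-based stream reasoning. *Artificial Intelligence* 306.

Marnette, B. 2009. Generalized schema-mappings: from termination to tractability. In *PODS*.

Sagiv, Y., and Yannakakis, M. 1980. Equivalences among relational expressions with the union and difference operators. *J. ACM* 27(4):633–655.

Shmueli, O. 1993. Equivalence of Datalog queries is undecidable. *J. Logic Programming* 15(3):231–241.

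## A Proofs for Section 3

**Proof of Proposition 1.** By monotonicity, an equality in Definition 1 can fail only through an answer on the left that is missing on the right. For DTP and FORGET, the dataset on the right is $(D\cup U)|_{J(\tau)}$, as required.

For the other two problems, note that for any $\tau_{in}$ the unions of a $\tau_{in}$-history and a $\tau_{in}$-update are exactly the datasets. For DELAY, put $\tau=\tau_{in}-d$. WINDOW says that the answers at $\tau$ survive restriction to $(\tau_{in}-s,\infty)$ for every $\tau_{in}\le\tau+d-1$. By monotonicity only the smallest of these half-lines matters, and it is $[\tau+d-s,\infty)$. ∎

## B Proofs for Section 4.1

**Proof of Lemma 1.** Call a tuple *new* if it is not in $Q(D,\tau_{out})$. Suppose a new answer at $\tau_{out}$ has a derivation from $\Pi_Q\cup D\cup U_\infty$. Its leaves in $U_\infty$ form an update for which DTP fails.

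Conversely, suppose some update produces a new answer $\mathbf o$. In its derivation, replace every object outside $\Omega$ by $*$. This gives a derivation of an answer $\mathbf o'$ from $\Pi_Q\cup D\cup U_\infty$. Either $\mathbf o'=\mathbf o$, or $\mathbf o'$ contains $*$, which does not occur in $\Pi_Q\cup D$. In both cases $\mathbf o'$ is new. ∎

**Proof of Theorem 1(a).** *Membership.* Add rules (2) to $\Pi_Q$, and add the polynomially many facts $R^+(\mathbf c,\tau_{in}+1)$ to $D$. (Formally, $R$ and $R^+$ become IDB and read their input from fresh EDB copies.) The effect on the predicates of $Q$ is to supply exactly $U_\infty$, and the extended program depends only on $Q$. By (F1), both sides of the equality in Lemma 1 can be tested in polynomial space for each tuple over $\Omega$. There are polynomially many such tuples, and no other tuple can be an answer.

*Hardness.* Let $Q_0$ be the hard query of (F1), with output $G$. Take fresh EDB predicates $M$ and $A$, a fresh output predicate $P$, and a tuple $\mathbf z$ of distinct variables. Obtain $Q$ by adding

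$$G(\mathbf z)\wedge M(\mathbf z)\to P(0),\qquad A(t)\to P(0).$$

Given $E$ and $\mathbf a$, let $D=E\cup\{M(\mathbf a)\}$, let $\tau_{out}=0$, and let $\tau_{in}$ be the maximum of $0$ and the time points of $D$. The only possible output fact is $P(0)$, and the update $\{A(\tau_{in}+1)\}$ produces it. Hence DTP holds iff $\Pi_Q\cup D$ entails $P(0)$, that is, iff $\mathbf a\in Q_0(E)$. ∎

## C Proofs for Section 4.2

**Proof of Lemma 2.** For a dataset $E$, let $E_\tau=\{R(\mathbf c):\hat R(\mathbf c,\tau)\in E\}$. All atoms in a copied rule have the same time argument. Therefore $\hat G_i(\mathbf o,\tau)$ is entailed iff $A(\tau)\in E$ and $\mathbf o\in Q_i(E_\tau)$.

Suppose $Q_1\sqsubseteq Q_2$. Then rule (3) is redundant, so $Q(E,\tau)$ depends only on the facts of $E$ at time $\tau$. The half-lines of the three instances are $(0,\infty)$, $(-\infty,\tau]$ and $[\tau,\infty)$. Each contains $\tau$ whenever $\tau$ is admissible, so there is no counterexample.

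Suppose instead that $\mathbf o\in Q_1(F)\setminus Q_2(F)$, and put

$$E=\{\hat R(\mathbf c,2):R(\mathbf c)\in F\}\cup\{A(0),A(2),A(3)\}.$$

Then $\mathbf o\in Q(E,2)$ by rule (3), while rule (4) does not give this answer. In each instance, restriction to $J(2)$ deletes $A(0)$ or $A(3)$, so the answer is lost. Thus $(E\setminus\{A(0)\},2)$ is a counterexample for FORGET, and $(E,2)$ is one for DELAY and WINDOW. ∎

## D Proofs for Section 4.3

**Proof of Lemma 3.** No predicate repeats along a branch, so the derivation has depth at most $q$. Each node has at most $q$ children, which gives (i).

When two atoms of a rule share a time variable, their time points in an instance differ by at most $q$. For (ii), start at a temporal node and move down to a child sharing its time variable, for as long as possible. By safety, the walk ends at a leaf or at a time point written in a rule. For (iii), move up instead. By connectedness, the time term of a body atom is either a time point of $\Pi_Q$ or shares its variable with the head. So this walk ends at the root or at a time point of $\Pi_Q$. Both walks have at most $q$ steps.

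By (ii) and safety, only polynomially many values in $m+q$ are relevant for each variable. A rule has at most $q$ variables. Grounding over these values and applying forward chaining computes $Q(E)$ in time $(m+q)^{O(q)}$. ∎

**Proof of Lemma 4.** Let $(U,\tau)$ and $\mathbf o$ satisfy (1), and fix a derivation $\delta$ of $P_Q(\mathbf o,\tau)$ from $\Pi_Q\cup D\cup U$. Delete from $U$ every fact that is not a leaf of $\delta$. The pair remains admissible. The first half of (1) still holds because of $\delta$, and the second still holds by monotonicity.

Now $U$ has at most $N$ facts, all over predicates of $Q$, and hence at most $qN$ objects. Rename those outside $\Pi_Q\cup D$ injectively into the fixed list. This proves the first claim.

For the second claim, we first bound $\tau$.

- For DTP, $\tau=\tau_{out}$.
- For FORGET, $\delta$ has a leaf with time at most $\tau_{mem}$, since otherwise the second half of (1) would fail. As $Q$ has no time points, Lemma 3(iii) gives $\tau_{out}\le\tau\le\tau_{mem}+q^2$.
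- For DELAY and WINDOW, $Q$ has no time points, $D$ is empty, and $J(\tau)$ moves with $\tau$. So we may translate $U$, $\delta$ and $\tau$ in time to make $\tau=0$.

In every case $|\tau|\le n+q^2$. By Lemma 3(iii), the time points of $U$ then have absolute value at most $n+2q^2$. ∎

**Proof of Theorem 1(c) and (d).** Take $T$ from Lemma 4. By Proposition 1, an instance fails iff some $T$-small pair is a counterexample. A $T$-small pair consists of one of $2T+1$ time points and at most $N$ facts, chosen from a set of at most

$$q\,(n+qN)^q\,(2T+1)$$

facts. Its size in unary is polynomial in $n+N+T$. By Lemma 3, admissibility and condition (1) can be tested in time $(n+N+T)^{O(q)}$.

If $Q$ is fixed, then $q$ and $N$ are constants. There are polynomially many pairs and each test takes polynomial time, which proves (c).

In general, both the size of a pair and the time for a test are $2^{\mathrm{poly}(n)}$. Guessing a pair shows that failure is in NExp. Together with the hardness from Section 4.2, this proves (d). ∎

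## E Proofs for Section 4.4

**Proof of Lemma 5.** For a pair $(U,\tau)$, let $S$ consist of $\tau$ and the time points of $U$. Among the counterexamples that are $T$-small for some $T$, which exist by Lemma 4, choose one minimising $\sum_{\sigma\in S}|\sigma|$. Suppose that $\max S>n+8n^2(N+1)$; the case of a very negative $\min S$ is the mirror image.

Since $|S|\le N+1$, there is an integer $c$ with $n<c<\max S$ at distance at least $4n^2$ from every point of $S\cup[-n,n]$. Let $f$ decrease every time point above $c$ by one and fix all others. It fixes $D$ and the time points of $\Pi_Q$. We claim that

$$Q(E,\tau)=Q(f(E),f(\tau))\qquad\text{for every }E\subseteq D\cup U.\tag{5}$$

By Lemma 3(ii), every time point in a derivation of an answer over $E$ is at distance more than $q$ from $c$. So, in each rule instance used, atoms sharing a time variable lie on the same side of $c$. Decreasing the variables whose atoms lie above $c$ shows that $f$ maps this instance to an instance of the same rule. Hence $f$ maps derivations to derivations, which gives one inclusion in (5).

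The time points of $\Pi_Q\cup f(E)$ are still at distance at least $4n^2-1>q^2+q$ from $c$. The same argument therefore applies to $f(E)$ and the map that increases time points above $c$ by one. That map undoes $f$ on $E$ and $\tau$, giving the other inclusion.

Each condition on time in the table of Section 3 compares a point of $S\cup[-n,n]$, or a difference of two such points, with a number in $[-n,n]$. The map $f$ changes such a quantity only if its absolute value exceeds $4n^2$, and then only by one. So all these comparisons are preserved. Thus $(f(U),f(\tau))$ is admissible, and

$$f\big((D\cup U)|_{J(\tau)}\big)=(D\cup f(U))|_{J(f(\tau))}.$$

Applying (5) to both halves of (1) shows that $(f(U),f(\tau))$ is a counterexample. It has the same objects, predicates and number of facts, but a smaller sum. This contradicts minimality. ∎

**Proof of Theorem 2.** The value of $T$ in Lemma 5 is polynomial in $n$ for fixed $Q$, and $2^{\mathrm{poly}(n)}$ in general. The proof of Theorem 1(c) and (d) therefore applies unchanged, with Lemma 5 in place of Lemma 4. Hardness is inherited from Theorem 1(d). ∎
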